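# The Standard Error in the One Standard Error Rule: Is a Convergence Rate Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one standard error rule treats the $K$ fold errors of cross validation as independent. Chen and Yang justified the resulting standard error formula for fixed $K$ when $E\|\hat f-f\|_4^4=o(1/n)$. We first show that for arbitrary procedures the exact rate requirement is $o(1/(n+K^2))$. Our main result then removes the rate for linear least squares with any nonrandom convex penalty, including the Lasso. For these procedures, consistency in both the population norm and the empirical norm makes the formula valid for every $K$, up to leave-one-out. We assume that $\log p=o(n)$, that one moment of the estimation error grows at most polynomially, and that the standardized data have a semi-log-convex density and satisfy a Poincaré inequality. Strong convexity, sparsity and Gaussianity are not required. The relative bias of the formula is bounded by a constant times the root estimation error plus $n^{-1/2}$. Examples show that this order is attained and that consistency in the empirical norm cannot be dropped.

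**Keywords:** cross validation; standard error; convex penalty; Lasso; stability

## 1. Background

The one standard error rule ([1]) chooses the simplest candidate whose cross validation (CV) error exceeds the smallest one by at most one standard error. The fold errors behind that standard error are dependent, so the formula needs a justification. Chen and Yang ([2]) gave one for procedures that converge quickly. Many high-dimensional procedures converge slowly, and this paper asks whether the formula remains valid for them.

### 1.1. Regularization Methods

Given $N$ observations with predictors in $\mathbb R^p$, a convex regularization method returns $\hat f(x)=x^\top\hat\beta$, where

$$\hat\beta\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \frac12\sum_{i=1}^N(Y_i-X_i^\top b)^2+\mathrm{pen}(b).\tag{1}$$

The penalty is a nonrandom, proper, closed convex function and may take the value $+\infty$. We assume that a minimizer exists, and allow any measurable choice among minimizers. Least squares, ridge regression, the Lasso, the group Lasso and least squares under convex constraints all have this form.

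### 1.2. Cross Validation and Its Standard Error

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. Split them into $K\ge2$ consecutive folds $F_1,\dots,F_K$ of size $m=n/K$. Let $\hat f_k$ be trained on the $N=n-m$ observations outside $F_k$, and put

$$CV_k=\sum_{i\in F_k}(Y_i-\hat f_k(X_i))^2,\qquad CV=\frac1K\sum_{k=1}^KCV_k,$$

$$\mathbb S_n=\frac1{K-1}\sum_{k=1}^K(CV_k-CV)^2,\qquad SE^2=\frac{\mathbb S_n}K.$$

We write $\hat f$ for a generic estimator trained on $N$ observations, $f$ for its target, and $\|\cdot\|_q$ for the $L_q(P_X)$ norm. Unless stated otherwise, the distribution, the procedure, $p$ and $K$ may depend on $n$.

### 1.3. Earlier Work and Our Goal

No estimator of the variance of $CV$ is unbiased for all distributions ([3]). Theorem 1 of [2] shows that $E\,\mathbb S_n/\mathrm{Var}(CV_1)\to1$ if $K$ is fixed and $E\|\hat f-f\|_4^4=o(1/n)$. Other work replaces rates by stability assumptions ([4–7]) or gives exact variance decompositions ([8]). Our Lemma A1 belongs to this line and uses the familiar fact that the squared errors form the leading term of $CV$ ([9]). The difficulty is to verify such assumptions for a given procedure.

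For the Lasso, loss stability is verified in [10] in a Gaussian model of fixed dimension. With $p$ proportional to $n$, [11] bounds the bias and variance of CV as a risk estimator for smooth, strongly convex objectives. In the same regime, [12] computes the variance of CV around the average risk of the fold models for ridge regression and for M-estimators, and finds that the naive formula can be wrong at leading order.

For arbitrary convex penalties and Gaussian errors, the in-sample error is known to concentrate ([13,14]). Here we need control of the out-of-sample error. The analysis of that error in [15] uses Gaussian predictors together with a strongly convex penalty, or $p<n$, or a sparse Lasso model. To our knowledge, it has not been shown that consistency, with no rate, validates the formula for general convex penalties.

Section 2 states the results and Section 3 concludes. Appendices A–C contain the proofs.

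## 2. Theoretical Results on the Standard Error Formula

### 2.1. What Should the Formula Estimate?

The fold errors are identically distributed. Let $\rho$ be the average of their pairwise correlations. Expanding the squares gives

$$\frac{E\,\mathbb S_n}{\mathrm{Var}(CV_1)}=1-\rho,\qquad \frac{E\,SE^2}{\mathrm{Var}(CV)}=\frac{1-\rho}{1+(K-1)\rho}.\tag{2}$$

**Definition 1.** The standard error formula is *asymptotically relatively unbiased* (ARU) if $E\,SE^2/\mathrm{Var}(CV)\to1$, or equivalently, if $K\rho\to0$.

The definition in [2] requires only $\rho\to0$. The two agree for fixed $K$, and ours is stronger when $K$ grows. If $K|\rho|\le1/2$, both ratios in (2) are within $2K|\rho|$ of one.

### 2.2. How Much Can a Convergence Rate Give?

**Theorem 1.** *Let $Y=f(X)+\epsilon$ with $E(\epsilon\mid X)=0$, where $\epsilon$ has a fixed law with $0<\mathrm{Var}(\epsilon^2)<\infty$. Let $K=K_n$ be arbitrary.*

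*(a) If $E\|\hat f-f\|_4^4=o\big(1/(n+K^2)\big)$, the formula is ARU.*

*(b) Let $f=0$ and $\epsilon\sim\mathcal N(0,1)$. For every $c_0>0$ there is a procedure with $E\|\hat f-f\|_4^4\le c_0/(n+K^2)$ and $\liminf K\rho>0$.*

**Remark 1.** Part (a) contains Theorem 1 of [2]. It does not need independence of $\epsilon$ and $X$, or $E\epsilon^3=0$, both of which are used there. As in [2], a procedure may depend on the order of its observations. By part (b), no weaker rate suffices for all procedures. For leave-one-out, the required rate excludes even the sample mean.

### 2.3. Do Regularization Methods Need a Rate?

Now let $Y=X^\top\beta+\epsilon$ with $E(X\epsilon)=0$, and let $f(x)=x^\top\beta$. Thus $f$ need only be the best linear predictor. Suppose that $\sigma^2=E\epsilon^2>0$ and that $\Sigma=EXX^\top$ is invertible.

**Condition 1.** For some $\kappa\ge1$, the vector $Z=(\Sigma^{-1/2}X,\epsilon/\sigma)$ has a positive density $\varphi$ such that:

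1. $\log\varphi(z)+\kappa|z|^2/2$ is convex (semi-log-convexity);
2. $\mathrm{Var}\,F(Z)\le\kappa E|\nabla F(Z)|^2$ for every locally Lipschitz $F$ (Poincaré inequality).

Centered Gaussian data satisfy this with $\kappa=1$, whatever $\Sigma$ is. Every density $e^{-\mathcal V}$ with $\kappa^{-1}I\preceq\nabla^2\mathcal V\preceq\kappa I$ satisfies it, so the coordinates of $Z$ may be dependent. Independent logistic coordinates also qualify, with an absolute constant $\kappa$.

We measure the estimation error by $r\ge0$, where

$$r^2=E\min\Big\{1,\ \frac1{\sigma^2}\Big(\|\hat f-f\|_2^2+\frac1N\sum_{i=1}^N(\hat f(X_i)-f(X_i))^2\Big)\Big\}$$

and the sum runs over the training sample. So $r\to0$ means exactly that both losses, divided by $\sigma^2$, tend to zero in probability.

**Theorem 2.** *For $\kappa\ge1$ and $a\ge0$ there are constants $c,C>0$, depending only on $\kappa$ and $a$, with the following property. Let $\hat f$ be given by (1). Assume Condition 1 and*

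$$E\|\hat f-f\|_2^8\le\sigma^8n^a,\qquad \log p\le cn,\qquad r+n^{-1/2}\le c.$$

*Then, whatever the number of folds $2\le K\le n$,*

$$K|\rho|\le C\,(r+n^{-1/2}),\qquad \mathrm{Var}\big(\|\hat f-f\|_2^2\big)\le\frac{C\sigma^4}{n}\Big(r^2+\frac1n\Big).\tag{3}$$

*In particular, if $\kappa$ and $a$ are fixed, $\log p=o(n)$ and $r\to0$, the formula is ARU. In that case $(CV-E\,CV)/SE$ converges in law to $t_{K-1}$ for fixed $K$, and to $\mathcal N(0,1)$ if $K\to\infty$.*

**Remark 2.** The moment assumption allows the eighth moment to diverge polynomially. Its only role is to exclude enormous errors on very rare events.

**Remark 3.** Take centered Gaussian data. For least squares, Theorem 2 requires $p=o(n)$, compared with $p=o(\sqrt n)$ in [2].

For the Lasso, suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, that $\beta$ has at most $s\ge1$ nonzero entries, that $\|\beta\|_1/\sigma$ grows at most polynomially, and that $p\to\infty$. Let $\mathrm{pen}(b)=\lambda\|b\|_1$, with $\lambda$ a large constant times $\sigma\sqrt{N\log p}$. Both losses are then $O_P(\sigma^2s\log p/n)$ ([16,17]). The moment assumption follows from $\lambda\|\hat\beta\|_1\le\frac12\sum_i\epsilon_i^2+\lambda\|\beta\|_1$. Hence $s\log p=o(n)$ suffices, for every $K$. With the same rate, the condition in [2] asks for $s\log p=o(\sqrt n)$ and fixed $K$.

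**Remark 4.** The proof shows that a consistent convex fit is automatically stable. We change variables from the errors to the residuals $\psi$. In the new variables, the curvature of the penalty at the solution depends on the design matrix $\mathbf X$ only through $\mathbf X^\top\psi$. The rest of $\mathbf X$ retains enough randomness to make the inverse Hessian of the objective of order $1/n$.

### 2.4. Two Illustrative Examples

In both examples $K$ is fixed, $X\sim\mathcal N(0,I_p)$, and $Y=\epsilon\sim\mathcal N(0,1)$ is independent of $X$. The first shows that the bound on $\rho$ in (3) has the right order in $r$.

**Proposition 1.** *Let $p=\lceil N/2\rceil$ and $\mathrm{pen}(b)=(1-\gamma)\sqrt{Np}\,|b|$, where $|\cdot|$ is the Euclidean norm, $\gamma\to0$ and $\gamma\sqrt n\to\infty$. Then Theorem 2 applies, and $\rho\asymp r\asymp\gamma$.*

The second shows that the empirical norm cannot be removed from $r$. Its penalty imitates the discrepancy principle ([18]), and the fit nearly interpolates the responses.

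**Proposition 2.** *Let $p=1+n^6$ and $\gamma=n^{-1/2}\log n$. For $b=(b_0,b_1)\in\mathbb R\times\mathbb R^{n^6}$, let $\mathrm{pen}(b)=-n^{-3}b_0$ if $0\le b_0\le1$ and $|b_1|^2\le N(1+\gamma)/n^6$, and let $\mathrm{pen}(b)=\infty$ otherwise. Then*

$$E\|\hat f-f\|_4^4=O\Big(\frac{\log^2n}n\Big),\qquad \rho\to-\frac1{K-1},\qquad \frac{E\,SE^2}{\mathrm{Var}(CV)}\to\infty.$$

## 3. Conclusions

For arbitrary procedures, the rate in [2] is the best possible for fixed $K$, and it must be strengthened once $K$ grows faster than $\sqrt n$. Under the assumptions of Theorem 2, convex regularization methods need no rate: consistency in and out of sample validates the formula for every number of folds.

As in [2], the results concern one given procedure. They do not describe the standard error at a tuning parameter selected on the same folds. Condition 1 excludes discrete predictors and a fitted intercept, and our constants are too large for numerical use.

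## Appendix A. Proof of Theorem 1

### Appendix A.1. A Lemma

Let $(X,Y)$ be a new observation, and put

$$\nu=\mathrm{Var}(\epsilon^2),\qquad R=\|\hat f-f\|_2^2,\qquad d=(Y-\hat f(X))^2-\epsilon^2-R.$$

In the settings of both theorems, $d$ has mean zero given the training sample. Let $E_l$ denote integration over the $l$-th block of $m$ observations, and define

$$\theta^2=\frac{n\,\mathrm{Var}(R)+Ed^2}{\nu},\qquad \Gamma=\frac1\nu\sum_{l=1}^{K-1}E(d-E_ld)^2.$$

**Lemma A1.** *If $\theta\le1/2$, then $K|\rho|\le60(\theta+\Gamma)$. If $\theta+\Gamma\to0$ and $E\epsilon^8/\nu^2$ is bounded, the limit laws stated in Theorem 2 hold.*

### Appendix A.2. Proof of Lemma A1

Write

$$CV_k-E\,CV_k=U_k+M_k+\Delta_k.\tag{A1}$$

Here $U_k=\sum_{i\in F_k}(\epsilon_i^2-E\epsilon^2)$, $M_k=m(\|\hat f_k-f\|_2^2-ER)$, and $\Delta_k$ is the sum of the values of $d$ over $F_k$. Since $E_k\Delta_k=0$, the variable $\Delta_k$ is uncorrelated with $M_k$ and with $U_l$ for $l\ne k$. Also $E\Delta_k^2=mEd^2$. Therefore

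$$EU_k^2=m\nu,\qquad E(M_k+\Delta_k)^2\le m\nu\theta^2.\tag{A2}$$

In particular, $\mathrm{Var}(CV_1)/(m\nu)$ lies between $(1-\theta)^2$ and $(1+\theta)^2$.

The $E_l$ are commuting orthogonal projections. As in [4,5], for $k\ne l$,

$$E\Delta_k\Delta_l=E(\Delta_k-E_l\Delta_k)(\Delta_l-E_k\Delta_l)\le\tfrac12E(\Delta_k-E_l\Delta_k)^2+\tfrac12E(\Delta_l-E_k\Delta_l)^2.$$

The $m$ summands of $\Delta_k-E_l\Delta_k$ are conditionally independent and centered, so $\sum_{l\ne k}E(\Delta_k-E_l\Delta_k)^2=m\nu\Gamma$. Let $U,M,\Delta$ denote the sums over $k$. Then $E\Delta^2\le n(Ed^2+\nu\Gamma)$ and $EM^2\le n^2\mathrm{Var}(R)$. Hence

$$E(M+\Delta)^2\le2n\nu(\theta^2+\Gamma),\quad |EUM|\le n\nu\theta,\quad |EU\Delta|=\Big|\sum_kEU_k\Delta_k\Big|\le n\nu\theta.\tag{A3}$$

So $\mathrm{Var}(\sum_kCV_k)/(n\nu)$ is within $4\theta+2\theta^2+2\Gamma$ of one. Since $1+(K-1)\rho=\mathrm{Var}(\sum_kCV_k)/(K\,\mathrm{Var}(CV_1))$, we obtain $(K-1)|\rho|\le4(6\theta+3\theta^2+2\Gamma)$. This gives the first claim.

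For the second, note that

$$\frac{CV-E\,CV}{SE}=\frac{(U+M+\Delta)/\sqrt{n\nu}}{\sqrt{\mathbb S_n/(m\nu)}}.$$

By (A3), the numerator is $U/\sqrt{n\nu}+o_P(1)$. By (A2), the denominator differs by $o_P(1)$ from the sample standard deviation of the $U_k/\sqrt{m\nu}$. These variables are i.i.d., standardized, and have bounded fourth moments. Lyapunov's theorem gives the $t_{K-1}$ limit for fixed $K$. Together with Chebyshev's inequality for the denominator, it gives the normal limit when $K\to\infty$. ∎

### Appendix A.3. Proof of Theorem 1

(a) Put $e_n=E\|\hat f-f\|_4^4$. Then $\mathrm{Var}(R)\le e_n$, $Ed^2\le2e_n+8(e_nE\epsilon^4)^{1/2}$ and $\Gamma\le KEd^2/\nu$. So $\theta+\Gamma\to0$, and Lemma A1 applies.

(b) We may assume $c_0\le1$. Let $t=(c_0/(n+K^2))^{1/4}$ and $T_k=\sum_{i\in F_k}Y_i$. We use constant functions $\hat f$ with $|\hat f|\le t$. For these, $\Delta_k=-2\hat f_kT_k$ and $\mathrm{Var}(CV_1)\le3(2m+m^2t^4+4mt^2)\le21m$. It suffices to make every covariance between folds at least a constant times $m/K$.

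If $K^2\le n$, let $\hat f=t$ when the sum of the squared training responses exceeds $N$, and let $\hat f=0$ otherwise. Changing all signs in $F_k$ negates $\Delta_k$ and fixes every other term of (A1), in every fold. Moreover, $EM_kM_l\ge0$, because $M_k$ and $M_l$ are i.i.d. given the other $K-2$ folds. Thus, for $k\ne l$,

$$\mathrm{Cov}(CV_k,CV_l)\ge2EU_kM_l=\frac{2mt^2}{K-1}E(\chi_N^2-N)_+.$$

This is large enough, since $t^2\ge\sqrt{c_0/(2n)}$ and $E(\chi_N^2-N)_+\asymp\sqrt n$.

If $K^2>n$, we use a parity rule, a known source of dependence between folds (see, e.g., [12]). Let $\hat f_k=t\prod_{l\ne k}\mathrm{sign}(T_l)$. Then $M_k=0$ and $\Delta_k=-2t|T_k|\prod_{l=1}^K\mathrm{sign}(T_l)$. So $\mathrm{Cov}(CV_k,CV_l)=8t^2m/\pi$, and $t^2\ge\sqrt{c_0/2}/K$. ∎

## Appendix B. Proof of the Main Result

After a linear change of variables, we may assume $\Sigma=I$ and $\sigma=1$. Write the training data as $w=(\mathbf X,\boldsymbol\epsilon)\in\mathbb R^{N\times p}\times\mathbb R^N$, with product density $\phi$. Both parts of Condition 1 hold for $\phi$ with the same $\kappa$, since the Poincaré inequality tensorizes ([19]). The vector $\hat h=\hat\beta-\beta$ minimizes $\frac12|\boldsymbol\epsilon-\mathbf Xh|^2+g(h)$ for a nonrandom closed convex $g$, and $R=|\hat h|^2$.

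For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Constants $C$ depend only on $\kappa$ and $a$. We take $c$ small, so $n\ge c^{-2}$ is large. Recall that $n/2\le N\le n$.

### Appendix B.1. Consequences of Condition 1

Call a positive function $\omega$ *$L$-regular* if $\log\omega+L|\cdot|^2/2$ is convex. Restrictions to affine subspaces keep this property. The next facts are standard.

**Lemma B1.** *(a) An $L$-regular probability density $\omega$ on $\mathbb R^k$ satisfies $\omega\le(L/2\pi)^{k/2}$, and $\int e^{u^\top\nabla\log\omega}\,\omega\le e^{L|u|^2/2}$ for all $u$.*

*(b) If $F(w)\ge0$ is locally Lipschitz and $P(F=0)\ge1/2$, then $EF^q\le(q\sqrt\kappa)^qE|\nabla F|^q$ for $q\ge2$.*

*Proof.* (a) For almost every $x$ and all $u$,

$$\omega(x+u)\ge\omega(x)\exp\big(u^\top\nabla\log\omega(x)-L|u|^2/2\big).\tag{B1}$$

Integrate over $u$ for the first bound, and over $x$ for the second.

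(b) By truncation, assume that $F$ is bounded. Cauchy–Schwarz gives $(EF^{q/2})^2\le EF^q/2$. So $EF^q\le2\mathrm{Var}(F^{q/2})\le\kappa q^2E(F^{q-2}|\nabla F|^2)$. Apply Hölder's inequality. ∎

Apply (b) to the positive and negative parts of $u^\top Z$ minus its median. Since $EZZ^\top=I$, this gives $E(u^\top Z)^8\le C|u|^8$. By (a), the conditional density of $\epsilon$ given $X$ is bounded, so $\nu\ge1/C$.

### Appendix B.2. An Auxiliary Estimator

Let $g_0$ equal $g$ on the closed unit ball and $+\infty$ outside it. This function is proper because $r<1$. Fix $0<\mu\le1$, and let $h=h(w)$ minimize

$$\tfrac12|\boldsymbol\epsilon-\mathbf Xh|^2+g_0(h)+\tfrac\mu2|h|^2.$$

Strong convexity makes $h$ locally Lipschitz in $w$. Let $G$ be the convex conjugate of $g_0+\mu|\cdot|^2/2$. Its gradient is $1/\mu$-Lipschitz and has norm at most one. The minimizer is characterized by

$$h=\nabla G(z),\qquad z=\mathbf X^\top\psi,\qquad \psi=\boldsymbol\epsilon-\mathbf Xh.\tag{B2}$$

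Hence $(\mathbf X,\psi)\mapsto(\mathbf X,\psi+\mathbf X\nabla G(\mathbf X^\top\psi))$ is a bijection, and both it and its inverse are locally Lipschitz. For $\psi\ne0$, the linear map $\mathbf X\mapsto\mathbf X^\top\psi$ is onto. By Rademacher's theorem, $B=\nabla^2G(z)$ therefore exists almost surely, and $0\preceq B\preceq I/\mu$. By change of variables, $(\mathbf X,\psi)$ has density

$$\phi\big(\mathbf X,\psi+\mathbf X\nabla G(z)\big)\,\det(I+\mathbf XB\mathbf X^\top).\tag{B3}$$

Obtaining a density from optimality conditions is an established idea. It underlies the Kac–Rice formula, estimator augmentation ([20]) and objective perturbation ([21]).

Define

$$V=(I+\mathbf XB\mathbf X^\top)^{-1},\qquad A=B-B\mathbf X^\top V\mathbf XB=(I+B\mathbf X^\top\mathbf X)^{-1}B,$$

$$H=\mathbf XA\mathbf X^\top=I-V,\qquad \mathrm{df}=\operatorname{tr}H.$$

Then $0\preceq A\preceq B$, and $A\mathbf X^\top\mathbf XA\preceq A$ because $\|H\|\le1$. Differentiating (B2) gives, almost surely,

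$$\mathrm dh=A\big[(\mathrm d\mathbf X)^\top\psi+\mathbf X^\top(\mathrm d\boldsymbol\epsilon-(\mathrm d\mathbf X)h)\big].$$

Derivative formulas of this kind are due to Bellec and Zhang ([22]); see [23] for the use of the conjugate. It follows that the Jacobian $\nabla h$ with respect to $w$ satisfies

$$\|\nabla h\|^2\le(2|\psi|^2\|A\|+4)\|A\|,\qquad \|\nabla h\|_F^2\le(2|\psi|^2\|A\|+4)\operatorname{tr}A.\tag{B4}$$

The following lemma is the main step. Its constants do not depend on $g$, $p$ or $\mu$.

**Lemma B2.** *Let $\zeta=\nabla_{\boldsymbol\epsilon}\log\phi$ and $N\ge4$. There is $C_0$, depending only on $\kappa$, such that:*

*(a) $E\exp\big(\mathrm{df}\log2-|\zeta||\mathbf Xh|-\kappa|\mathbf Xh|^2/2\big)\le1$;*

*(b) $P(\|A\|>C_0/N,\ \mathrm{df}\le N/4)\le e^{-N}$;*

*(c) $E[\operatorname{tr}A\cdot\mathbf 1\{\mathrm{df}\le N/4\}]\le C_0\,E(\mathrm{df})/N$.*

### Appendix B.3. Proof of Lemma B2

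**Part (a).** Fix $\mathbf X$ and compare two error vectors. Monotonicity of $\nabla G$ gives $(\psi-\psi')^\top\mathbf X(h-h')\ge0$, so $\boldsymbol\epsilon\mapsto\mathbf Xh$ is monotone. Thus $w\mapsto(\mathbf X,\boldsymbol\epsilon+\mathbf Xh)$ is injective. Its Jacobian determinant is $\det(I+H)\ge2^{\mathrm{df}}$. Therefore $\int\phi(\mathbf X,\boldsymbol\epsilon+\mathbf Xh)\,2^{\mathrm{df}}\,\mathrm dw\le1$, and (B1) gives (a).

**One direction at a time.** Let $v$ be a unit vector that is a measurable function of $z$, and put $b=v^\top Bv$. If $b=0$, then $v^\top Av=0$. Suppose that $b>0$.

Let $u$ be the projection of $\mathbf Xv$ onto $\psi^\perp$, and write $\mathbf X=\mathbf X_0+uv^\top$. Condition on $(\psi,\mathbf X_0)$. This fixes $z=\mathbf X_0^\top\psi$, and hence $h$, $B$ and $v$. Put

$$B_0=B-\frac{Bvv^\top B}b,\qquad V_0=(I+\mathbf X_0B_0\mathbf X_0^\top)^{-1},\qquad y=\frac{\mathbf XBv}b=\frac{\mathbf X_0Bv}b+u,$$

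and let $s=y^\top V_0y$. We have $B_0\succeq0$ and $B_0v=0$. So $V^{-1}=V_0^{-1}+byy^\top$ and $V\preceq V_0\preceq I$. The rank-one update formulas give

$$\det V^{-1}=(1+bs)\det V_0^{-1},\qquad y^\top Vy=\frac s{1+bs},\qquad v^\top Av=\frac b{1+bs}\le\frac1s.\tag{B5}$$

For fixed $(\psi,z)$, the splitting $\mathbf X=\mathbf X_0+uv^\top$ is an orthogonal decomposition of the affine space $\{\mathbf X:\mathbf X^\top\psi=z\}$. By (B3) and (B5), the conditional density of $u$ on $\psi^\perp$ is thus proportional to $(1+bs)\,\omega(u)$, where $\omega$ is the probability density proportional to

$$\phi\big(\mathbf X_0+uv^\top,\ \psi+\mathbf X_0h+(v^\top h)u\big).$$

Since $1+(v^\top h)^2\le2$, the density $\omega$ is $2\kappa$-regular.

The event $\mathcal E_v=\{\operatorname{tr}(I-V_0)\le N/4\}$ is determined by $(\psi,\mathbf X_0)$ and contains $\{\mathrm{df}\le N/4\}$. On it, at least $N/2$ eigenvalues of $V_0$ are at least $1/2$. Intersecting their eigenspace with $\psi^\perp$ gives a subspace of dimension $k\ge N/4$ whose orthogonal projection $\Pi$ satisfies $V_0\succeq\Pi/2$. So $s\le\tau N$ confines $\Pi u$ to a fixed ball of radius $\sqrt{2\tau N}$, whose volume is at most $(4\pi e\tau N/k)^{k/2}$.

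Take $\tau=(9e)^{-8}/(16e\kappa)$. Applying Lemma B1(a) to the conditional density of $\Pi u$ given $(I-\Pi)u$ under $\omega$, we obtain

$$\int_{\{s\le\tau N\}}\omega\le(16e\kappa\tau)^{k/2}\le(9e)^{-N}\quad\text{on }\mathcal E_v.\tag{B6}$$

The weight $1+bs$ increases with $s$, so weighting by it can only lower the probability of $\{s\le\tau N\}$. By (B5),

$$P\big(v^\top Av>1/(\tau N),\ \mathrm{df}\le N/4\big)\le(9e)^{-N}.\tag{B7}$$

**Part (b).** Let $b_1\ge\dots\ge b_p$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_j$ chosen measurably in $z$. Put $A_j=v_j^\top Av_j$, and let $s_j$ be the value of $s$ for $v=v_j$. By (B5),

$$\mathrm{df}=\operatorname{tr}(V\mathbf XB\mathbf X^\top)=\sum_{b_j>0}A_js_j=\sum_{b_j>0}\Big(1-\frac{A_j}{b_j}\Big),\tag{B8}$$

and all summands are nonnegative.

Let $\Pi_1$ project onto the span of the first $\min(N,p)$ eigenvectors. The unit sphere of this span has a $1/4$-net of at most $9^N$ points, and $\|\Pi_1A\Pi_1\|$ is at most twice the maximum of $v^\top Av$ over the net ([24], Lemmas 5.2 and 5.4). Take the net fixed in the coordinates $v_j$, so that its points are functions of $z$. By (B7), outside an event of probability at most $e^{-N}$, the inequality $\mathrm{df}\le N/4$ implies $\|\Pi_1A\Pi_1\|\le a_0:=2/(\tau N)$.

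This suffices if $p\le N$. If $p>N$ and $b_N>0$, then (B8) gives $N/4\ge N(1-a_0/b_N)$. So in all cases with $p>N$ we have $b_N\le4a_0/3$. Since $0\preceq A\preceq B$,

$$\|A\|\le\|\Pi_1A\Pi_1\|+\|(I-\Pi_1)A(I-\Pi_1)\|\le a_0+b_N\le5/(\tau N).$$

**Part (c).** Use the conditioning above with $v=v_j$ and $b_j>0$, and put $\bar s=\int s\,\omega$. By (B5), the conditional means of $A_j$ and $A_js_j$ are $b_j/(1+b_j\bar s)$ and $b_j\bar s/(1+b_j\bar s)$. On $\mathcal E_{v_j}$, (B6) gives $\bar s\ge\tau N/2$. Hence

$$E[A_j\mathbf 1\{\mathrm{df}\le N/4\}]\le\frac2{\tau N}E[A_js_j\mathbf 1\{b_j>0\}].$$

Sum over $j$ and use (B8). The lemma holds with $C_0=5/\tau$. ∎

### Appendix B.4. Proof of Theorem 2

Set

$$\bar r=r+n^{-1/2},\qquad J=a+8,\qquad \mu=(n^{J+1}p)^{-2},\qquad \eta=\frac1{200\sqrt\kappa}.$$

Let $\Phi(w)$ be the minimum of $\frac12|\boldsymbol\epsilon-\mathbf Xk|^2+g_0(k)$ over $k\in\mathbb R^p$, and let $\mathcal M(w)$ be the nonempty set of minimizers. If $|\hat h|\le1$, then $\hat h\in\mathcal M(w)$.

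**Step 1: a cutoff.** Let $h'\in\mathcal M(w')$ have residual $\psi'$. Monotonicity of $\partial g_0$ gives

$$(h-h')^\top(\mathbf X^\top\psi-\mathbf X'^\top\psi')\ge\mu h^\top(h-h')\ge-\mu.$$

Direct expansion shows that

$$\begin{aligned}|\psi-\psi'|^2={}&(\psi-\psi')^\top(\boldsymbol\epsilon-\boldsymbol\epsilon')-(h-h')^\top(\mathbf X^\top\psi-\mathbf X'^\top\psi')\\&+\psi'^\top(\mathbf X-\mathbf X')h-\psi^\top(\mathbf X-\mathbf X')h'.\end{aligned}$$

Therefore

$$|\psi-\psi'|^2\le2|w-w'|\,(|\psi-\psi'|+|\psi'|)+\mu.\tag{B9}$$

Consider the set

$$\mathcal G=\{w:\ |\hat h|\le1,\ |\mathbf X\hat h|\le\eta\sqrt N,\ \sqrt N/2\le|\boldsymbol\epsilon|\le2\sqrt N\}.$$

By the inequalities of Markov and Chebyshev, $P(\mathcal G)\ge1-r^2/\eta^2-C/n\ge1/2$. Let $t=t(w)$ be the distance from $w$ to $\mathcal G$. Lemma B1(b) gives $Et^q\le(q\sqrt\kappa)^q$ for $q\ge2$.

For $w'\in\mathcal G$ and $h'=\hat h(w')$ we have $|\psi'|\le3\sqrt N$. Solve (B9) for $|\psi-\psi'|$ and let $|w-w'|\to t$. This yields

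$$|\mathbf Xh|\le\eta\sqrt N+3t+(6t\sqrt N)^{1/2}+1.\tag{B10}$$

Define

$$\chi=\min\Big\{1,\Big(2-\frac{2t}{\eta^2\sqrt N}\Big)_+\Big\},\qquad \tilde h=\chi h.$$

Then $|\nabla\chi|\le C/\sqrt n$ and $P(\chi<1)\le Cn^{-J}$. By (B10),

$$|\mathbf Xh|\le8\eta\sqrt N\quad\text{and}\quad\sqrt N/4\le|\psi|\le3\sqrt N\qquad\text{on }\{\chi>0\}.\tag{B11}$$

**Step 2: derivatives of $\tilde h$.** The coordinates of $\zeta$ are independent, and $Ee^{x\zeta_i}\le e^{\kappa x^2/2}$ for all real $x$ by Lemma B1(a). It follows that $E\zeta_i^2\le\kappa$ and $Ee^{\zeta_i^2/(4\kappa)}\le\sqrt2$. So $P(|\zeta|^2>4\kappa N)\le(\sqrt2/e)^N$.

If $\chi>0$, $|\zeta|^2\le4\kappa N$ and $\mathrm{df}>N/4$, the exponent in Lemma B2(a) is at least

$$N\big(\tfrac14\log2-16\eta\sqrt\kappa-32\kappa\eta^2\big)\ge N/12.$$

Together with Lemma B2(b), this shows that the event

$$\mathcal B=\{\chi>0\}\setminus\{\mathrm{df}\le N/4,\ \|A\|\le C_0/N\}$$

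has probability at most $3e^{-N/12}$. Outside $\mathcal B$, (B4) and (B11) give

$$\|\nabla\tilde h\|^2\le C/n,\qquad \|\nabla\tilde h\|_F^2\le C\operatorname{tr}A\cdot\mathbf 1\{\mathrm{df}\le N/4\}+C/n.\tag{B12}$$

On $\mathcal B$, they give $\|\nabla\tilde h\|_F^2\le Cnp/\mu^2=Cn^{4J+5}p^5$. Since $\log p\le cn$ with $c$ small,

$$E\big[(1+\|\nabla\tilde h\|_F^2)^J\,\mathbf 1_{\mathcal B}\big]\le n^{-J}.\tag{B13}$$

Next we bound $E(\mathrm{df})$. When $|\hat h|^2+|\mathbf X\hat h|^2/N\le1$, (B9) with $w'=w$ gives $|\mathbf Xh|\le|\mathbf X\hat h|+1$. The opposite event has probability at most $r^2$, and on it (B10) gives $|\mathbf Xh|^2\le C(n+t^2)$. Thus $E|\mathbf Xh|^2\le Cn\bar r^2$. Jensen's inequality in Lemma B2(a), followed by Cauchy–Schwarz, yields $E(\mathrm{df})\le Cn\bar r$. By Lemma B2(c), (B12) and (B13),

$$E\|\nabla\tilde h\|^{2J}\le Cn^{-J},\qquad E\|\nabla\tilde h\|_F^2\le C\bar r.\tag{B14}$$

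**Step 3: removing the quadratic term.** Put $\alpha=\sqrt\mu$. Fix $(i,j)$, and let $w^\pm$ be $w$ with $\mathbf X_{ij}$ shifted by $\pm\alpha$. Define $Q(w)=(\Phi(w)-\Phi(w^+))/\alpha$.

Take any $k\in\mathcal M(w)\cup\{h\}$, with residual $\xi=\boldsymbol\epsilon-\mathbf Xk$. It satisfies $|k|\le1$ and $\frac12|\xi|^2+g_0(k)\le\Phi(w)+\mu/2$. Using $k$ as a candidate at $w^\pm$ gives $\Phi(w^\pm)\le\Phi(w)\mp\alpha\xi_ik_j+\alpha^2$. Equivalently,

$$Q(w^-)-\alpha\le\xi_ik_j\le Q(w)+\alpha.\tag{B15}$$

Let $\bar Q$ be $Q$ clipped to $[-4\sqrt N,4\sqrt N]$, and put $L_{ij}=\bar Q(w)-\bar Q(w^-)+2\alpha$. By (B15), $L_{ij}\ge0$ everywhere. Lemma B1(a) gives $\int|\partial\phi/\partial\mathbf X_{ij}|\le\sqrt\kappa$, so

$$EL_{ij}\le4\sqrt N\int|\phi(w)-\phi(w^+)|\,\mathrm dw+2\alpha\le C\alpha\sqrt N.$$

Now suppose that $\chi>0$ and $k\in\mathcal M(w)$. By (B9), $|\xi-\psi|\le\alpha$. So both $\xi_ik_j$ and $\psi_ih_j$ lie in the clipping range, and by (B15) they differ by at most $L_{ij}$. Hence

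$$|\psi|\,|k-h|\le|\xi-\psi|+\|\xi k^\top-\psi h^\top\|_F\le\alpha+\sum_{i,j}L_{ij}.$$

Put $\Lambda=4(\alpha+\sum_{i,j}L_{ij})/\sqrt N$. We have shown that

$$\sup_{k\in\mathcal M(w)}|k-h|\le\Lambda\ \text{ on }\{\chi>0\},\qquad E\Lambda\le Cnp\alpha=Cn^{-J}.\tag{B16}$$

**Step 4: removing the ball.** By (B16),

$$P(|\tilde h|>1/2)\le P(|\hat h|>1/4)+P(\Lambda>1/4)\le16r^2+Cn^{-J}\le1/2.$$

Apply Lemma B1(b) to $(|\tilde h|-1/2)_+$ with $q=2J$. By (B14), $P(|\tilde h|>3/4)\le Cn^{-J}$.

If $|\hat h|>1$, then $\mathcal M(w)$ contains a unit vector. Indeed, a point of $\mathcal M(w)$ in the open ball minimizes the original objective, and so does every point of the segment joining it to $\hat h$. Thus $|\hat h|>1$ forces $\chi<1$, or $\Lambda\ge1/4$, or $|\tilde h|>3/4$.

So the event $\{\chi=1,\ |\hat h|\le1\}$ fails with probability at most $Cn^{-J}$. On this event, $|\hat h-\tilde h|^4\le8\Lambda$. On its complement, use Cauchy–Schwarz and $E|\hat h|^8\le n^a$. Since $J=a+8$,

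$$E|\hat h-\tilde h|^4\le Cn^{-4},\qquad E\big(|\hat h|^2+|\hat h|^4+|\tilde h|^2\big)\le C\bar r^2.\tag{B17}$$

**Step 5: conclusion.** The Poincaré inequality, (B12), (B13) and (B17) give

$$\mathrm{Var}(|\tilde h|^2)\le4\kappa E\big(|\tilde h|^2\|\nabla\tilde h\|^2\big)\le C\bar r^2/n.$$

By (B17), $E(|\hat h|^2-|\tilde h|^2)^2\le Cn^{-2}$. Hence $n\,\mathrm{Var}(R)\le C\bar r^2$, which is the second bound in (3).

For a new observation, put $d(k)=(\epsilon-X^\top k)^2-\epsilon^2-|k|^2$, so that $d=d(\hat h)$ and $d(0)=0$. For fixed $k$ and $k'$, the moment bound after Lemma B1 gives

$$E\big(d(k)-d(k')\big)^2\le C|k-k'|^2(1+|k|+|k'|)^2.$$

By (B17), $Ed^2\le C\bar r^2$ and $E(d-d(\tilde h))^2\le Cn^{-2}$. In particular, $\theta\le C\bar r\le1/2$.

The variable $d(E_l\tilde h)$ does not depend on block $l$, so $E(d-E_ld)^2\le E(d-d(E_l\tilde h))^2$. Apply the Poincaré inequality within each block to each coordinate of $\tilde h$. With (B14), this gives

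$$\Gamma\le CKn^{-2}+C\sum_{l=1}^{K-1}E|\tilde h-E_l\tilde h|^2\le\frac Cn+CE\|\nabla\tilde h\|_F^2\le C\bar r.$$

Lemma A1 now yields the first bound in (3) and the limit laws. ∎

## Appendix C. Proofs for the Examples

We use the following fact ([24], Corollary 5.35). For $k_1\ge k_2$, the singular values of a $k_1\times k_2$ standard Gaussian matrix lie within $\sqrt{k_2}+x$ of $\sqrt{k_1}$, with probability at least $1-2e^{-x^2/2}$. Below, $c'$ denotes positive constants that may depend on $K$.

### Appendix C.1. Proof of Proposition 1

Put $\lambda=(1-\gamma)\sqrt{Np}$, $z=\mathbf X^\top\boldsymbol\epsilon$ and $\ell=|\hat\beta|$. Comparison with $b=0$ gives $\ell\le|\boldsymbol\epsilon|^2/(2\lambda)$, so the moment assumption holds. If $|z|\le\lambda$, then $\ell=0$. Otherwise, the optimality condition gives

$$|(\ell\,\mathbf X^\top\mathbf X+\lambda I)^{-1}z|=1.\tag{C1}$$

Except with exponentially small probability, the eigenvalues of $\mathbf X^\top\mathbf X$ lie in $[N/25,4N]$. In that case,

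$$(|z|-\lambda)_+/(4N)\le\ell\le25(|z|-\lambda)_+/N.$$

The variable $|z|$ is a product of independent $\chi_N$ and $\chi_p$ variables, so $E(|z|-\sqrt{Np})^2=O(n)$. Thus $r=O(\gamma)$, and Theorem 2 applies. Its proof gives $\theta=O(\gamma)$. By (A1), (A2) and symmetry,

$$\mathrm{Cov}(CV_1,CV_2)=\frac{2m}{K-1}\mathrm{Cov}(|\boldsymbol\epsilon|^2,\ell^2)+O(m\gamma^2),\qquad \mathrm{Var}(CV_1)\sim2m.$$

Fix $\mathbf X$ and the direction of $\boldsymbol\epsilon$, which are independent of $T=|\boldsymbol\epsilon|$. By (C1), $\ell$ is nondecreasing in $T$. Let $T'$ be an independent copy of $T$, with corresponding value $\ell'$. Then

$$\mathrm{Cov}(T^2,\ell^2)=\tfrac12E(T'^2-T^2)(\ell'^2-\ell^2),$$

and the integrand is nonnegative. If $T'>T$ and $\ell>0$, comparing the two versions of (C1) eigenvalue by eigenvalue gives $T'/T\le1+(\ell'-\ell)\|\mathbf X\|^2/\lambda$.

With probability bounded away from zero, the eigenvalue bounds hold, $\sqrt N\le T\le\sqrt N+1$, $T'\ge\sqrt N+2$ and $|z|/T\ge\sqrt p$. On this event $\ell\ge c'\gamma$, $\ell'-\ell\ge c'/\sqrt N$ and $T'^2-T^2\ge2\sqrt N$. So $\mathrm{Cov}(T^2,\ell^2)\ge c'\gamma$. For large $n$ it follows that

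$$c'\gamma\le\rho\le C(r+n^{-1/2})=O(\gamma).$$

Since $\gamma\sqrt n\to\infty$, both claims follow. ∎

### Appendix C.2. Proof of Proposition 2

Write $\mathbf X=(x,\Xi)$, where $x$ is the first column. Outside an event of probability $O(e^{-c'\log^2n})$, the singular values of $\Xi$ are $n^3+O(\sqrt n)$, and Bernstein's inequality gives

$$\big||\boldsymbol\epsilon|^2/N-1\big|\le\gamma/2,\qquad \big||x|^2/N-1\big|\le\gamma,\qquad |x^\top\boldsymbol\epsilon|/N\le\gamma.$$

Assume these bounds. The set of feasible vectors $\Xi b_1$ then lies between two centered balls of radii $\sqrt{N(1+\gamma)}\pm O(n^{-2})$.

The choice $b_0=0$ permits an exact fit, so the optimal residual has squared norm at most $2n^{-3}$. Hence $|\boldsymbol\epsilon-\hat b_0x|\le\sqrt{N(1+\gamma)}+O(n^{-3/2})$, which excludes $\hat b_0=1$. On the other hand, $\boldsymbol\epsilon-\hat b_0x$ cannot lie in the interior of the inner ball, since a larger $b_0$ would then permit an exact fit. Therefore

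$$|\boldsymbol\epsilon-\hat b_0x|^2/N=1+\gamma+O(n^{-2}).$$

Expanding the square gives first $\hat b_0^2=O(\gamma)$, and then

$$R=\hat b_0^2+O(n^{-5})=\gamma-\big(|\boldsymbol\epsilon|^2/N-1\big)+O(\gamma^{3/2}).$$

We always have $R\le2$, and $\gamma^{3/2}=o(n^{-1/2})$. So $E\|\hat f-f\|_4^4=3ER^2=O(\gamma^2)$ and $Ed^2\to0$. Now (A1) becomes

$$CV_k-E\,CV_k=U_k-\frac1{K-1}\sum_{l\ne k}U_l+o_{L_2}(\sqrt n).$$

The leading terms have variance $2mK/(K-1)$ and sum to zero over $k$. Thus $1+(K-1)\rho\to0$, and (2) completes the proof. ∎
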